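# Slicing, Counting and the Halting of the 1+λ-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Teytaud's theorem that the $1+\lambda$-ES with a threshold on the step-size almost surely halts. The search space is cut into thin slices ordered by fitness. The parent changes slice only a bounded number of times, and an offspring seldom falls in the slice of its parent. Acceptances are therefore too rare to keep the step-size above the threshold.

The proof needs only a sublevel set of finite volume and a bounded mutation density. We also reprove the accompanying guarantee on the quality of the output, without random coverings of the sphere.

## 1 Introduction

Our subject is Algorithm 1, which minimizes a Borel function $f:\mathbb R^d\to\mathbb R$. The main theorem of Teytaud [5, Theorem 4] states that it almost surely halts on a large class of non-convex functions. A companion result [5, Corollary 3] states that it is unlikely to halt far from the optimum. We treat: (i) what the halting criterion certifies (Section 2); (ii) the choice of $\lambda$ (Section 3); (iii) the main theorem, under weaker hypotheses (Section 4). The proof of the main theorem does not depend on Sections 2 and 3, and no result of [5] is used anywhere.

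The only earlier proof of this theorem that we know is the original one. It first derives an almost sure rate of convergence to the optimum, and then deduces that a long run of rejections must occur. We count acceptances instead, and never need to know whether the iterates approach the optimum.

Later work on success-based step-sizes, such as [1,2,4], studies the convergence of the $(1+1)$-ES. The closest to our argument is that of Glasmachers [2, Theorem 1]. He measures progress by the volume of sublevel sets and observes that a bounded density makes small gains of volume unlikely. We combine his observation with a partition of the kind used in the fitness-level method [6].

**Algorithm 1.** The $1+\lambda_t$-ES. The population sizes $\lambda_t$ are given positive integers.

```
Start from x_1 in R^d and σ_1 > σ_0 > 0.
for t = 1, 2, ..., as long as σ_t ≥ σ_0 do
   Create the offspring x_t + σ_t N_{t,i}, for 1 ≤ i ≤ λ_t.
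   if some offspring has fitness < f(x_t) then
      Acceptance: x_{t+1} is a best offspring.
   else
      Rejection: x_{t+1} = x_t.
   end if
   Compute σ_{t+1} by the update rule.
end for
Return the last parent.
```

Let $T=\inf\{t:\sigma_t<\sigma_0\}$. Generation $t$ is executed when $t<T$, and the output is $x_T$. The *standard rule*, with $\alpha>1>\beta>0$, is

$$\sigma_{t+1}=\min(\alpha\sigma_t,\sigma_{\max})\ \text{ after an acceptance},\qquad \sigma_{t+1}=\beta\sigma_t\ \text{ after a rejection}.\tag{1}$$

## 2 The Model and What Halting Certifies

We write $\mu$ for Lebesgue measure, $B(x,r)$ for an open ball and $S$ for the unit sphere.

In [5] the fitness is nonnegative, vanishes at $0$, and has level sets $f^{-1}(v)=vE_v$. The geometric hypothesis on the $E_v$ (Equation 3 there, with the scaling made explicit in its Equations 7 and 8) says that

$$\text{if } f(x)=v>0,\text{ then } B(x+vu,v)\subset\{f<v\}\text{ for some }u\in S.\tag{2}$$

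The condition number $C=C(f)$ bounds the norms of the points of $E_v$ for $v>0$. It is assumed finite, so that

$$\|x\|\le C f(x)\quad\text{for all }x.\tag{3}$$

In this section and the next, the update rule is arbitrary, except that an acceptance must not bring the step-size below $\sigma_0$. This covers the increasing updates of [5], and also (1) when $\sigma_{\max}\ge\sigma_0$. Thus, if $T<\infty$, generation $T-1$ is a rejection and $x_T=x_{T-1}$.

The following lemma isolates the nested-balls argument of [5].

**Lemma 1.** *Assume (2). Let $\epsilon,\sigma>0$ and $f(x)\ge\epsilon\sigma$. Then there is $u\in S$ such that $f(x+\sigma z)<f(x)$ for all $z\in B(\epsilon u,\epsilon)$.*

**Proof:** Take $v=f(x)$ and $u$ as in (2). Then
$$\|(x+\sigma z)-(x+vu)\|\le\sigma\|z-\epsilon u\|+(v-\epsilon\sigma)<v.\qquad\square$$

In particular, if the balls $B(N_{t,i},\epsilon)$ cover $\epsilon S$ at each generation, halting implies $f(x_T)<\epsilon\sigma_{T-1}$ and $\|x_T\|\le\epsilon C\sigma_{T-1}$. This is the guarantee of [5] for derandomized offspring.

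## 3 Choosing $\lambda_t$ for Random Offspring

Random offspring need not cover the sphere. They only have to hit the one ball supplied by Lemma 1, which is fixed before they are drawn. The same principle underlies direct search based on probabilistic descent [3].

**Proposition 2.** *Assume (2) and (3). Let the $N_{t,i}$ be independent with a common rotation-invariant law. Fix $\epsilon>0$ and put $p=P(N_{1,1}\in B(\epsilon u,\epsilon))$, which does not depend on $u\in S$. Then, with probability at least $1-\sum_{t\ge1}(1-p)^{\lambda_t}$,*
$$T<\infty\ \Longrightarrow\ \|x_T\|\le\epsilon C\sigma_{T-1}.$$

**Proof:** If the implication fails, then by (3) some executed generation $t$ is a rejection although $f(x_t)\ge\epsilon\sigma_t$. By Lemma 1, given the past, this happens at generation $t$ with probability at most $(1-p)^{\lambda_t}$. Sum over $t$. □

We recover Corollary 3 of [5], with its constant as printed.

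**Corollary 3.** *Assume (2) and (3), and let the $N_{t,i}$ be independent and uniform on $S$. Let $n$ be the least number of open balls of radius $1/2$, centered on $S$, that cover $S$. Let $0<\delta<1$ and*
$$\lambda_t\ge n\left(\log n+\log(t^2)+\log(1/\delta)-\log(\pi^2/6)\right).$$
*Then, with probability at least $1-\delta$, $T<\infty$ implies $\|x_T\|\le C\sigma_{T-1}$.*

**Proof:** Apply Proposition 2 with $\epsilon=1$. The $n$ covering caps have equal measure, so $p\ge1/n$ and
$$\sum_t(1-p)^{\lambda_t}\le\sum_t e^{-\lambda_t/n}\le\sum_t\frac{\pi^2\delta}{6nt^2}<\frac{3\delta}{n}.$$
For $d\ge2$ this suffices: $S$ contains four points at mutual distances greater than $1$, so $n\ge4$.

For $d=1$ we have $n=2$, $p=1/2$, and $\lambda_t\ge4$ for $t\ge2$. Both $\sqrt e/2$ and $\pi^2/12$ are below $0.83$, so $2^{-\lambda_t}\le0.83^{\lambda_t+1}\delta/t^2$. The sum is then at most $(0.83^2+0.65\cdot0.83^5)\,\delta<\delta$. □

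## 4 Convergence: Acceptances Are Too Rare to Prevent Halting

Put $\Lambda_t=\lambda_1+\dots+\lambda_t$.

**Theorem 4: almost sure halting.** *Assume that:*

- *$V=\mu(f<f(x_1))$ is finite;*
- *given the generations before $t$, each $N_{t,i}$ has a density bounded by a constant $D$;*
- *$\sigma_{t+1}\le\alpha\sigma_t$ after an acceptance and $\sigma_{t+1}\le\beta\sigma_t$ after a rejection, where $\alpha>1>\beta>0$;*
- *$\Lambda_t=o(t^2)$.*

*Then $T<\infty$ almost surely.*

This contains Theorem 4 of [5], whose hypotheses imply the four above. There, $C<\infty$, so $\{f<f(x_1)\}$ is bounded by (3). The mutations are independent standard Gaussians, so $D=(2\pi)^{-d/2}$. The update rule is (1). Finally, $\lambda_t\le Zt^\zeta$ with $\zeta<1$, so $\Lambda_t=o(t^2)$.

**Proof:** Let $A_t$ be the number of acceptances among the executed generations $s\le t$.

*1. Slicing.* Fix an integer $m\ge1$. Put $v_0=-\infty$ and define the quantiles
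$$v_j=\sup\{v\le f(x_1):\ \mu(f<v)\le jV/m\},\qquad 1\le j\le m.$$
Then $v_1\le\dots\le v_m=f(x_1)$, and continuity of measure gives
$$\mu(f<v_j)\le jV/m\le\mu(f\le v_j).$$
Hence each *slice* $\{v_{j-1}<f<v_j\}$ has volume at most $V/m$. The slices and the level sets $\{f=v_j\}$ split $\{f\le f(x_1)\}$ into at most $2m$ *cells*, ordered by fitness.

*2. There are few acceptances.* The fitness of the parent never increases, so at most $2m$ acceptances move it to another cell. Any other acceptance takes place inside a slice, since no strict improvement is possible inside a level set. It therefore requires an offspring to fall in the slice of its parent.

At an executed generation $s$ we have $\sigma_s\ge\sigma_0$. So, given the past, each offspring has density at most $M=D/\sigma_0^d$, and the probability that one of them falls in the parent's slice is at most $\lambda_sMV/m$. Summing over $s\le t$ gives
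$$\mathbb E A_t\le 2m+\frac{MV\Lambda_t}{m}.$$
This holds for every $m$. Taking $m=\lceil\sqrt{\Lambda_t}\,\rceil$ gives $\mathbb EA_t=o(t)$.

*3. Not halting requires many acceptances.* If $T>t+1$, then
$$\sigma_0\le\sigma_{t+1}\le\sigma_1\alpha^{A_t}\beta^{\,t-A_t},\qquad\text{so}\qquad A_t\ge\frac{t\log(1/\beta)-\log(\sigma_1/\sigma_0)}{\log(\alpha/\beta)}.$$
For large $t$, the last expression is at least $ct$ for a constant $c>0$. By Markov's inequality,
$$P(T=\infty)\le P(A_t\ge ct)\le\frac{\mathbb EA_t}{ct}\longrightarrow0.\qquad\square$$

**Remark A: the tail of $T$.** Suppose that $\lambda_t=o(t)$, as in [5], and take $m=\lfloor ct/4\rfloor$ instead, with $t$ large. If $T>t+1$, at least $ct/2$ of the first $t$ generations are acceptances inside a slice. Each has conditional probability at most $q_t=MV\max_{s\le t}\lambda_s/m$, and $q_t\to0$. A union bound over subsets of $\{1,\dots,t\}$ gives $P(T>t+1)\le2^tq_t^{ct/2}$. Thus $\mathbb E\,e^{aT}<\infty$ for every $a>0$.

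Halting and accuracy can now be stated for one and the same algorithm.

**Corollary 5.** *Assume (2) and (3). Use independent standard Gaussian mutations and rule (1) with $\sigma_{\max}\ge\sigma_0$. Fix $\epsilon>0$ and $0<\delta<1$, let $p>0$ be as in Proposition 2, and set*
$$\lambda_t=\left\lceil p^{-1}\log\big(t(t+1)/\delta\big)\right\rceil.$$
*Then the algorithm almost surely halts, and $\|x_T\|\le\epsilon C\sigma_0/\beta$ with probability at least $1-\delta$.*

**Proof:** Theorem 4 gives $T<\infty$ almost surely. In Proposition 2 we have $\sum_t(1-p)^{\lambda_t}\le\sum_t\delta/(t(t+1))=\delta$. The last generation is a rejection, so $\sigma_{T-1}=\sigma_T/\beta<\sigma_0/\beta$. □

## 5 Discussion: Volume, Conditioning, Scope

The original proof of the halting theorem has four stages:

- a lower bound on the probability of hitting a small sublevel set;
- an almost sure rate $f(x_t)<t^{-1/d'}$ beyond a random time, with an auxiliary exponent $d<d'<d/\zeta$;
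- a conversion of this rate, through the condition number, into a bound on the rejection probability;
- an argument that a long enough run of consecutive rejections eventually occurs.

None of these appears in Section 4, which uses quantiles, a union bound and Markov's inequality. The hypotheses that served those stages disappear as well: the lower bound on the volumes associated with the $E_v$, the cap $\sigma_{\max}$, the Gaussian law, and independence within a generation. The fitness may have plateaus, several local minima, or no minimum at all.

The two guarantees thus have separate causes. The algorithm halts because only a finite volume is available for improvement. The geometric hypothesis (2) and the condition number are needed only to ensure that it halts near the optimum.

As in [5], the halting theorem does not apply to deterministic or sphere-valued mutations, which have no density. We have not reproved the random covering statement or the lower bound for deterministic offspring (Theorem 2 and Corollary 1 of [5]), since neither guarantee requires them.
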